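# Lossy Distance-Shell Tomography on Spiders: How Many Random Legs Can One Sensor Resolve?

Claude

*Autonomous unpublished manuscript*

## Abstract

A sensor at the hub of a spider counts the targets at each hop, summed over all legs. When relays survive independently with probability $p$ and failed relays are bypassed, its report is the coordinatewise sum of independent deletion traces of the legs. We determine how the cost of undoing this sum grows with the number of legs.

Fix a known $0<p<1$, and let $r\le n^{O(1)}$ legs carry independent uniform binary words of length $n$. Then $n^{O(1)}r^{O(\log\log n)}$ rounds recover all the words exactly, with high probability. For large $r$, every estimator using $r^{(\log\log r)/50}$ rounds fails with high probability. In this range of $r$, polynomially many rounds therefore suffice if and only if $r\le n^{O(1/\log\log n)}$, and $r=n^{\Theta(1)}$ legs require $n^{\Theta(\log\log n)}$ rounds. The upper bound rests on a method for extracting the moments of one unknown leg from the cumulants of the sum, with only a polynomial loss of precision. It bounds the number of rounds, not the running time.

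## 1 Introduction

In lossy distance-shell tomography, introduced by Rudolph [1], a sensor counts anonymous targets by hop distance while relays fail at random. A failed relay is skipped, and its own targets go unheard. For a sensor with two legs, [1] proves that the mean and covariance identify both leg populations. It also shows that $\exp(O(n))$ rounds suffice for bounded counts at fixed survival probability. On spiders with more legs it proves only an obstruction: no bounded moment order identifies all populations. Its Problems 9.2 and 9.4 ask for the round complexity with two legs and the moment order with many.

We ask how many legs one sensor can tell apart in polynomially many rounds. For worst-case populations, even one leg is too many [1, Theorem 3.2]. We therefore let the legs carry independent uniform binary words. The answer is then $n^{\Theta(1/\log\log n)}$ legs, at every fixed survival probability.

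**Why is a sum different from a mixture?** In population recovery, each observation is a trace of one word, chosen at random from an unknown list. Random words are easy in that setting: traces can be clustered by their source, and the cost is polynomial in the size of the list [8]. A hub never sees an individual trace. All legs contribute to every hop of every report, so each leg is observed through noise made by the other, unknown legs. Our lower bound shows that this changes the dependence on $r$ from polynomial to super-polynomial.

**Results.** Fix a known $0<p<1$ and $\beta\ge1$, and let $r\le n^\beta$ legs be independent and uniform in $\{0,1\}^n$.

(i) *Round complexity* (Theorem 2.2). Exact recovery is possible from $n^{O(1)}r^{O(\log\log n)}$ rounds. For large $r$ it is impossible from $r^{(\log\log r)/50}$ rounds, even if all legs but one are disclosed.

(ii) *The polynomial threshold* (Corollary 2.3). Polynomially many rounds suffice exactly when $\log r=O(\log n/\log\log n)$. In particular they suffice for random two-leg populations. For $r=n^{\Theta(1)}$ the complexity is $n^{\Theta(\log\log n)}$.

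(iii) *Stable identification* (Theorem 2.4). Within a set of populations of probability $1-O(1/n)$, joint cumulants of order $O(\log\log n)$, known to inverse polynomial precision, determine all the legs. For arbitrary binary populations, $2^k$ legs can require order $k+1$ even at infinite precision [1, Theorem 6.1].

**The separation mechanism.** Cumulants add over legs, but the statistics that read a word are moments of a single leg. To pass between them, suppose two populations have nearly equal cumulants, and fix a leg $x$ of the first. We build a polynomial *probe* $\phi$ that responds only to $x$ and to one leg $y$ of the second population. Its main factors oscillate at positive frequencies. This makes their joint cumulant behave like a cumulant of their product.

The probe gives an approximate identity
$$\frac{\mathbb E_x\,\phi\prod_k(1+t_kV_k)}{\mathbb E_x\prod_k(1+t_kV_k)}\approx\frac{\mathbb E_y\,\phi\prod_k(1+t_kV_k)}{\mathbb E_y\prod_k(1+t_kV_k)},$$
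where $V_k=\pm1$ is the label heard at hop $k$. Numerators and denominators are affine in each variable. Nonvanishing covariances prevent a common factor, so the denominators nearly agree. Their coefficients are the single-leg moments we need.

**Scope and prior work.** The model and the additivity of cumulants over legs come from [1]. Our estimator searches exhaustively. The two bounds match up to a polynomial factor in $n$ and a constant factor in the exponent of $r$. We do not treat worst-case words or general trees.

**Deletion traces and population recovery.** One worst-case word needs $n^{\Omega(\log\log n)}$ traces [2], and quasi-polynomially many suffice [3, 4]. The first bound resembles ours in form but concerns a different problem, and we do not use it. One random word needs only subpolynomially many traces [5–7]. Our window filters are linear relatives of the block alignment tests in [6]. Repeatedly squaring the scale around a first discrepancy is the strategy of [4]. Mixtures of words are studied in [8, 9], and spiders whose surviving legs remain visible in [10]. None of these works observes a sum of traces.

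**Moment methods.** Sections 3 and 5 contain the single-leg estimates that we need, with proofs. They extend the generating functions of [11, 12], and are related to the local statistics of [13] and the counting argument of [14]. That moment order governs sample cost in strong noise is familiar from multireference alignment [15]. Lemma 5.1 is a variant of the local inverse of Moitra and Saks [16], and the offsets in Proposition 5.2 resemble Vishkin's deterministic samples [17]. The positive-frequency argument adapts the classical fact that moment and cumulant spectra agree away from resonant frequencies [18].

## 2 Reports at a spider hub

Fix $0<p<1$, $q=1-p$ and $\beta\ge1$. Assume $1\le r\le n^\beta$, and put $L=\log n$. Logarithms are natural. Unspecified constants depend only on $p$ and $\beta$, and $n$ is large in terms of them. We write $[E]$ for the indicator of $E$, and $\tilde O$ hides a fixed power of $L$.

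A quantity is *negligible* if it is $\exp(-\Omega(L^2))$. A statement holds *in typical rounds* if it fails with negligible probability. The statistics below are bounded by $n^{O(1)}$, so atypical rounds contribute negligibly to their expectations.

**Definition 2.1 (Hub report).** A *population* $X$ is a list of $r$ words in $\{0,1\}^n$, called *legs*. Extend each leg by infinitely many empty relays. In a *round*, each relay survives independently with probability $p$. On a given leg, $H_i$ counts the survivors among the first $i$ relays, and $U_k$ is the label of the $k$th survivor. The *report* $R$ is the sum of the vectors $(U_k)_{k\le n}$ over all legs. To *recover* $X$ is to output its multiset of legs.

Put $V_k=2U_k-1$, $U_S=\prod_{k\in S}U_k$ and $V_S=\prod_{k\in S}V_k$. A subscript on $\mathbb E$, $\operatorname{Cov}$ or $\kappa$ names the leg. Relay $e$ is heard at hop $k$ with probability
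$$P_e(k)=\binom{e-1}{k-1}p^kq^{e-k}.$$
The joint cumulant of bounded complex random variables is
$$\kappa(F_1,\dots,F_j)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{i\in B}F_i,\tag{1}$$
where $\pi$ ranges over set partitions. Cumulants are multilinear, are the derivatives of the log moment-generating function, and add over independent vectors [19]. Thus the cumulants of the vector $2R-r$ are
$$\kappa_X(k_1,\dots,k_j)=\sum_{x\in X}\kappa_x(V_{k_1},\dots,V_{k_j}).\tag{2}$$

**Theorem 2.2 (Round complexity).** *There is $C=C(p,\beta)$ such that the following holds for large $n$ and $r\le n^\beta$ independent uniform legs. Probabilities are over the population and the rounds.*

*(a) Some estimator recovers $X$ from $n^Cr^{C\log\log n}$ rounds with probability $1-O(1/n)$.*

*(b) If $r\ge C$, every estimator using at most $r^{(\log\log r)/50}$ rounds recovers $X$ with probability at most $1/r$. This remains true if it is told legs $2,\dots,r$.*

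**Corollary 2.3 (The polynomial threshold).** *Let $r=r(n)\le n^\beta$. Recovery of uniform legs with probability $2/3$ is possible from $n^{O(1)}$ rounds if and only if $\log r=O(\log n/\log\log n)$. If $r\ge n^{\Omega(1)}$, the least sufficient number of rounds is $n^{\Theta(\log\log n)}$.*

*Proof.* Apply Theorem 2.2, noting that $\log\log r\ge\frac12\log\log n$ whenever $\log r\ge L/\log L$. $\square$

**Theorem 2.4 (Separation by cumulants).** *For large $n$ and $r\le n^\beta$, there is a set $\mathcal R$ of populations, of probability $1-O(1/n)$, with the following property. If $X,Y\in\mathcal R$ have different multisets of legs, then some cumulant of order $O(\log\log n)$ satisfies $|\kappa_X-\kappa_Y|\ge n^{-O(1)}$.*

*Proof of Theorem 2.2(a) from Theorem 2.4.* Let $M$ and $\eta$ be the order and the gap in Theorem 2.4. The entries of $2R-r$ lie in $[-r,r]$. By (1), moments of order at most $M$ known within $\eta(Mr+1)^{-O(M)}$ give the cumulants within $\eta/3$. By Hoeffding's inequality, $\eta^{-2}(Mr+1)^{O(M)}L$ rounds achieve this for all of them with probability $1-1/n$. Output any member of $\mathcal R$ whose cumulants are within $\eta/3$ of the estimates. Since $M^{O(M)}=n^{o(1)}$, the bound follows. $\square$

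## 3 What superposition hides

The other legs act as noise of variance proportional to $r$ at each early hop. Such noise leaves only low-order moments visible. We first show that these moments retain at most half of the information in a word.

**Lemma 3.1 (Compressing low-order moments).** *Let $B$ be large and $m=\lfloor\frac13\log\log B\rfloor$. The set $\{0,1\}^B$ splits into at most $2^{B/2}$ classes such that, for $x,y$ in one class, $|S|\le m$ and every $h$,*
$$\bigl|\mathbb E_x\,U_S[H_B=h]-\mathbb E_y\,U_S[H_B=h]\bigr|\le e^{-\log^2B}.$$

*Proof.* For a word $v$ and $0\le j\le m$, define
$$F_v(u_0,\dots,u_j)=\sum_{e_1<\dots<e_j}v_{e_1}\cdots v_{e_j}\,u_0^{\ell_0}\cdots u_j^{\ell_j}.\tag{3}$$
Here the *gaps* $\ell_0,\dots,\ell_j$ count the positions before, between and after the chosen ones. Put $u_l=q+pt_l$. The expectations in the lemma with $|S|=j$ are coefficients of $p^jF$ as a polynomial in the $t_l$. It therefore suffices to bound $|F_x-F_y|$ when all $|t_l|=1$. In that case
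$$|u_l|^2=1-(q/p)|u_l-1|^2.\tag{4}$$

*The classes.* Put $T=\lceil\log^3B\rceil$, $b_0=((m+3)T)^{m+2}$ and $b_i=b_0^{8^i}$. Then $b_{m+2}\le B$. For each $1\le i\le m+2$, cut the word into blocks of length $b_i$, the last possibly shorter. For each block and each $j\le m$, record every integer obtained from (3) by replacing each factor $u_l^{\ell_l}$ by one of the following:

- $\binom{\ell_l}{d}$, with $d<T$;
- $[\ell_l=d]$, with $d<Tb_g^2$, where $g<i$ is a level assigned to this factor.

We allow only assignments for which the product of $b_g^2$ over factors of the second kind is at most $b_i^{2/7}$.

A block has at most $(m+3)^{m+1}T^{m+1}b_i^{2/7}$ records, each smaller than $b_i^{T(m+1)}$. They occupy at most $b_0b_i^{2/7}\log_2b_i\le b_i^{1/2}$ bits. The entire word uses at most $\sum_i2B/b_i^{1/2}\le B/2$ bits. Two words belong to one class if all their records agree.

*Choosing a scale.* Fix $u_0,\dots,u_j$. The *level* of $u_l$ is the least $g\ge1$ with $|u_l-1|>1/b_g$, or infinity if there is none. Let $i\ge1$ be least such that fewer than $i$ variables have level at most $i$. Then $i\le m+2$. By minimality, exactly $i-1$ variables have level at most $i$, and the $g$th smallest of their levels is at most $g$. Their product of $b_g^2$ is therefore at most $(b_1\cdots b_{i-1})^2\le b_i^{2/7}$.

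Consider a block at this scale. For a variable of level $g<i$, equation (4) lets us discard gaps of length at least $Tb_g^2$, with error $e^{-\Omega(T)}$. Every other variable has $|u-1|\le1/b_i$. For these we truncate $u^\ell=\sum_d\binom\ell d(u-1)^d$ at $d<T$, again with error $e^{-\Omega(T)}$. There are at most $B^m=e^{o(T)}$ terms in (3). So corresponding blocks of $x$ and $y$ have values of $F$ within $e^{-\Omega(T)}$, on every consecutive sublist of the variables.

Finally,
$$F_{vw}(u_0,\dots,u_j)=\sum_{l=0}^jF_v(u_0,\dots,u_l)\,F_w(u_l,\dots,u_j).$$
Replacing one block at a time gives $|F_x-F_y|\le B(m+1)^2B^me^{-\Omega(T)}\le e^{-\log^2B}$. $\square$

*Proof of Theorem 2.2(b).* Let $B=\lfloor r^{1/(4\beta)}\rfloor$, so $B\le\min(r,n)^{1/4}$, and take $m$ from Lemma 3.1. For large $r$, the number of rounds satisfies $N\le r^{m/12}$. Disclose the whole population except the first $B$ bits of leg 1. Recovering $X$ then determines these bits.

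On the other legs, group the relays into pairs $(2i-1,2i)$. Call a pair a *switch at hop $k$* if its labels differ, exactly one of its relays survives, and that relay is heard at hop $k$. In each round, disclose:

- the value $H_B$ on leg 1, and all its survival indicators beyond $B$;
- the number of survivors in each pair on the other legs;
- which relays of those legs survive, except within switches at hops $k\le B$.

What remains of the report is $(U^\circ_k+\xi_k)_{k\le B}$. Here $U^\circ$ is the zero-padded trace of the hidden block. The $\xi_k$ are independent $\operatorname{Bin}(\nu_k,1/2)$ variables, where $\nu_k$ is the number of switches at hop $k$. All disclosed data other than $H_B$ are independent of the hidden block and its survival pattern.

A pair with a survivor has exactly one with probability $\pi=2pq/(1-q^2)$. The running count of survivors can skip $k-1$ only by a double step from $k-2$, so it equals $k-1$ at some point with probability at least $\pi$. A random leg therefore has a switch at hop $k\le B$ with probability at least $\pi^2/3$. By Chernoff's bound, $\nu_k\ge cr$ for all $k$ and all rounds, except with probability $NBe^{-\Omega(r)}$. Condition on disclosed data with this property, leaving $H_B$ random.

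Let $\mu$ be the law of $\xi$, and let $\nabla_k$ be the unit shift in coordinate $k$ minus the identity. Given $U^\circ$, the law of $U^\circ+\xi$ is
$$\prod_k(1+U_k^\circ\nabla_k)\mu=\sum_SU^\circ_S\,\nabla_S\mu,\qquad\|\nabla_S\mu\|_1\le(2/\sqrt{cr})^{|S|}.$$
Put $\theta=2B/\sqrt{cr}\le r^{-1/5}$. For two blocks in one class of Lemma 3.1, the laws of $(H_B,U^\circ+\xi)$ have $\ell^1$ distance at most
$$2(B+1)e^{-\log^2B}+4\theta^{m+1}\le r^{-m/6}.$$
Replace the experiment for each block by that of a fixed representative of its class. This changes the success probability by at most $Nr^{-m/6}$. Afterwards, the success probabilities within a class sum to at most $1$. The original success probability is thus at most
$$2^{-B/2}+Nr^{-m/6}+NBe^{-\Omega(r)}\le1/r.\qquad\square$$

## 4 Locating a window in a trace

From now on we write labels as signs: $x_e=1$ for an occupied relay and $x_e=-1$ for an empty one. In particular $x_e=-1$ for $e>n$. Put $W=\lceil8(2\beta+3)L\rceil$.

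**Definition 4.1 (Incoherence).** A population is *incoherent* if its legs satisfy the following conditions.

(I1) Any two legs differ among their first $W$ relays. Every window of $W$ consecutive relays in $[1,n]$ differs in at least $W/4$ places from every other length-$W$ window of the same extended leg.

(I2) For every leg $z$ and interval $I\subseteq[1,n]$, we have $|\sum_{e\in I}z_e|\le L\sqrt{|I|}$.

(I3) For all legs $w,z$ and intervals $I\subseteq[1,n]$, $I'\subseteq[-n,n]$,
$$\Bigl|\sum_{j\in I}\sum_{u\in I'}w_jz_{j+u}\Bigr|\le L^2\sqrt{|I||I'|}.$$
Terms with $j+u\notin[1,n]$ are omitted, as are those with $u=0$ when $w=z$.

**Lemma 4.2.** *A random population is incoherent with probability $1-O(1/n)$.*

*Proof.* In (I1), the coordinatewise products of two windows are independent uniform signs, even if the windows overlap. Hoeffding's inequality and a union bound give (I1) and (I2). The sum in (I3) is a quadratic polynomial $f$ in independent signs, with $\|f\|_2\le\sqrt{2|I||I'|}$. Such a polynomial satisfies $\mathbb P\{|f|\ge t\|f\|_2\}\le e^{-t/e}$ for $t\ge2e$ [20, Theorem 9.23]. Each failure probability is therefore negligible. $\square$

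Fix a smooth even function $0\le\chi\le1$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For a scale $s_1\le s\le n^{1/3}$, where $s_1$ is a large fixed power of $L$, put
$$D=\lceil s^{5/3}\rceil,\qquad\xi=L^2/s,\qquad G_s(u)=e^{-u^2/s^2}\chi\Bigl(\frac u{L^2s}\Bigr),\qquad K_s(u)=G_s(u)e^{\mathrm i\xi u}.$$
Both kernels vanish for $|u|\ge L^2s$, equal $1$ at zero, and have $d$th derivative $\tilde O(s^{-d})$ for $d\le2$. The Fourier transform of the Gaussian shows that, with a uniformly negligible error,
$$K_s(u)\approx\int_{\xi/2}^{3\xi/2}e^{\mathrm i\theta u}\,d\nu(\theta)\tag{5}$$
for a positive measure $\nu$ of mass at most $1$. By Poisson summation, $\sum_{k\in\mathbb Z}K_s(k+u)$ is negligible for every real $u$.

Let $K$ be either kernel, let $w$ be a leg, and let $I\subseteq[1,n]$ be an interval of length $D$. The *$K$-filter of $w$ on $I$*, evaluated at a real shift $a$, is
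$$\lambda(a)=\sum_{k\ge1}c(k-a)V_k,\qquad c(u)=\frac1{pD}\sum_{j\in I}w_jK(u-pj).$$
Its coefficients have $\ell^1$ norm $O(s)$. Its idealized response to a leg $z$ is
$$\Gamma_{w,z,I}(v)=p\sum_{e=1}^nz_ec(pe+v)=\frac1D\sum_{j\in I}\sum_{e=1}^nw_jz_eK(p(e-j)+v).$$

**Lemma 4.3 (Tracking).** *Let $w,z$ be legs of incoherent populations, not necessarily the same population. Write $\Gamma=\Gamma_{w,z,I}$.*

*(a) We have $\Gamma=\tilde O(1)$ and $\Gamma'=\tilde O(1/s)$. If $w,z$ lie in the same population, then $|\Gamma(v)-[w=z]K(v)|\le s^{-1/13}$.*

*(b) Fix a real $a$ and a relay $i\le n^2$. In typical rounds on $z$, the condition $|H_i-a-p\min I|\le5D$ implies*
$$|\lambda(a)-\Gamma(H_i-pi-a)|\le s^{-1/13}.$$
*For $K=G_s$, assume also that $\lambda(a)$ reads no hop beyond $H_n$.*

*(c) If $I'=I-\lfloor v/p\rfloor\subseteq[1,n]$, then $\bigl||\Gamma_{z,w,I'}(-v)|-|\Gamma(v)|\bigr|\le s^{-1/13}$.*

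*Proof.* We bound each error by $\tilde O(s^{-1/12})$, and then take the power of $L$ defining $s_1$ large enough. We repeatedly use summation by parts: if the partial sums of $z_e$ on an interval are at most $M$ in modulus, then $|\sum z_ef(e)|$ is at most $M$ times the maximum plus the total variation of $f$. With (I2), this gives
$$\|c^{(d)}\|_\infty=\tilde O(s^{1/2-d}/D)\qquad(d\le2).\tag{6}$$

For (a), split the support of $c$ into $O(D/s)$ blocks of length about $s$, and apply (I2) to $z$ on each. This bounds $\Gamma$ and $\Gamma'$. Within one population, sum by parts in $u=e-j$ and use (I3). Apart from the diagonal term $[w=z]K(v)$, the result is $\tilde O(\sqrt{s/D})$.

For (b), let $\sigma_e$ be the survival indicator of relay $e$. Then
$$\lambda(a)=\sum_{e\le n}\sigma_ez_e\,c(H_{e-1}+1-a)-\sum_{k>H_n}c(k-a).\tag{7}$$
In typical rounds, $|H_e-H_i-p(e-i)|\le L^2\sqrt{|e-i|}$ for every $e$. Put $v=H_i-pi-a$. Both the first sum in (7) and the sum defining $\Gamma(v)$ are then supported on a deterministic range $|e-i|=O(D)$.

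Replacing $\sigma_e$ by $p$ on this range changes the first sum by a martingale. By Azuma's inequality and (6), it is $\tilde O(\sqrt{s/D})$ in typical rounds. Next put
$$f(e)=c(H_{e-1}+1-a)-c(pe+v).$$
Then $|f(e)|=\tilde O(\sqrt D)\|c'\|_\infty$ and $|f(e+1)-f(e)|\le2\|c'\|_\infty$. Summation by parts on $O(\sqrt D)$ blocks of length about $\sqrt D$ gives
$$\sum_ez_ef(e)=\tilde O(D^{5/4}\|c'\|_\infty)=\tilde O(s^{-1/12}).$$

For $K=G_s$, the second sum in (7) vanishes by assumption. For $K=K_s$, the function $u\mapsto\sum_{k\ge1}K_s(k+u)$ has derivative $\tilde O(1)$ and is negligible for $|u|>L^2s+1$. Applying (I2) to $w$ bounds the second sum by $\tilde O(s^{3/2}/D)=\tilde O(s^{-1/6})$.

For (c), use $K(-u)=\overline{K(u)}$. Both $\Gamma(v)$ and the conjugate of $\Gamma_{z,w,I'}(-v)$ differ from
$$\frac1D\sum_{j\in I}\sum_{e\in I'}w_jz_eK(p(e-j)+v)$$
only through $\tilde O(s)$ outer indices near the ends of their window. Each corresponding inner sum is $\tilde O(\sqrt s)$ by (I2). The difference is $\tilde O(s^{3/2}/D)$. $\square$

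## 5 Separating two words

We now show that low-order moments distinguish two individual legs. Filters locate the first discrepancy to within a power of $L$. To read individual relays there, we need to impose exact gaps between them.

**Lemma 5.1 (Imposing a gap).** *For an integer $d\ge0$ and $0<\eta<1$, there is a function $f$ supported on $[0,N]$, with $N=O(d+\log(2/\eta))$ and $|f|\le e^{O(N)}$, such that $g(\ell)=\mathbb Ef(\operatorname{Bin}(\ell,p))$ satisfies*
$$\sum_{\ell\ge0}|g(\ell)-[\ell=d]|\le\eta.$$

*Proof.* Let $Q$ be a polynomial of degree $N$, and let $f(k)$ be $(q/p)^k$ times its $k$th forward difference at zero. Newton's formula gives $g(\ell)=q^\ell Q(\ell)$. Moreover $|f(k)|\le(2/p)^k\sup|g|$. So it suffices to construct $g$ of this form.

Put $M=\lceil d+\log(2/\eta)\rceil$, and let $\nu$ be a large integer constant. Let $\mathcal C$ be the Chebyshev polynomial of degree $\nu^3M$ for the interval $[M,\nu^4M]$. Its standard bounds give $|\mathcal C(0)|\ge\frac12e^{2\nu M}$ and, for $\ell\ge M$,
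$$|\mathcal C(\ell)|\le\max\{1,8\ell/(\nu^4M)\}^{\nu^3M}\le e^{8\ell/\nu}.$$
Define
$$g(d+\ell)=q^\ell\binom{d+\ell}d\prod_{e=1}^M\Bigl(1-\frac\ell e\Bigr)\frac{\mathcal C(\ell)}{\mathcal C(0)}.$$
Then $g(d)=1$, and $g$ vanishes at the other integers of $[0,d+M]$. For $\ell>M$, the binomial coefficient and the product together are at most $(6\ell/M)^{2M}\le C^Mq^{-\ell/4}$, with $C=C(p)$. For large $\nu$ we obtain $|g(d+\ell)|\le2q^{\ell/2}(Ce^{-2\nu})^M$. These terms sum to at most $e^{-M}\le\eta$. $\square$

**Proposition 5.2 (A distinguishing moment).** *There is a constant $C_0$ with the following property. Let $x\ne y$ be legs of incoherent populations, first differing at relay $j$. Some set $S$ of $O(\log\log n)$ hops satisfies*
$$|\mathbb E_xV_S-\mathbb E_yV_S|\ge n^{-C_0},\qquad\max S\le j+O(L).$$
*If $j\ge s_1^3$, then also $\min S\ge pj/3$.*

*Proof.* It suffices to construct a polynomial $\Theta$ of degree $O(\log\log n)$ in the permitted $V_k$, with coefficient $\ell^1$ norm $n^{O(1)}$, whose expectations differ by $n^{-O(1)}$.

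If $j\le W+1$, apply Lemma 5.1 with $d=j-1$ and $\eta=1/4$, and put $\Theta=\sum_kf(k)V_{k+1}$. Then $|\mathbb E_z\Theta-pz_j|\le p/4$ for $z=x,y$, as required. Otherwise put
$$i_0=j-W-1,\qquad\mathcal N=\{i\ge1:|i-i_0|\le2s_1^3/p\}.$$

*Coarse location.* We define polynomials $\Pi_h$, depending only on hops before $h$, and an interval $\mathcal A$ of hops. For $z\in\{x,y\}$, the weights
$$\Psi_z(i)=\mathbb E_z\bigl(\Pi_{H_i}[H_i\in\mathcal A]\bigm|i\text{ survives}\bigr)$$
will satisfy
$$\Psi_z(i_0)=1+o(1),\qquad|\Psi_z|\le2,\qquad\sum_{i\notin\mathcal N}|\Psi_z(i)|=o(1).\tag{8}$$
If $j<s_1^3$, take $\Pi_h=1$ and $\mathcal A=[1,j]$. Then (8) follows from binomial tail bounds.

If $j\ge s_1^3$, take $\mathcal A=[pj/2,j]$ and $s_{l+1}=s_l^2$. Retain the scales $s_l\le j^{1/3}$, of which there are $O(\log\log n)$. Let $D_l=\lceil s_l^{5/3}\rceil$, and let $\lambda_l$ be the $K_{s_l}$-filter of $x$ on $(i_0-2D_l,i_0-D_l]$. The two words agree there, so it is also a filter of $y$. Set
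$$\Pi_h=\prod_l\lambda_l(h-pi_0)^{100}.$$
This polynomial reads hops in $[h-O(j^{5/9}),h)$. Its coefficient norm is $\prod_lO(s_l)^{100}=n^{O(1)}$.

Relays $i>2j/p$ contribute negligibly in total, because of the restriction $H_i\le j$. For the others, Lemma 4.3(a,b) shows that in typical rounds
$$|\lambda_l(H_i-pi_0)-K_{s_l}(p(i_0-i))|\le2s_l^{-1/13}.$$
This proves the first two claims of (8). For $i\notin\mathcal N$, take the largest $l$ with $p|i-i_0|>L^2s_l$. That factor gives $|\Psi_z(i)|=O(s_l^{-7})$. There are $O(L^2s_l^2)$ such relays, or $O(j)=O(s_l^6)$ at the last scale. Summing proves the third claim.

*Exact location.* Consider the pairs $(z,i)$ with $z\in\{x,y\}$ and $i\in\mathcal N\setminus\{i_0\}$. By (I1), each has $z_{i+o}\ne x_{i_0+o}$ for at least a quarter of the offsets $o\in[1,W]$. Some offset therefore excludes a quarter of any set of these pairs. Choosing greedily, we exclude them all with offsets $o_1<\dots<o_{t-1}$, where $t=O(\log s_1)=O(\log\log n)$. Put $o_0=0$ and $o_t=W+1$. The test
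$$\mathcal T(z,i)=[z_{i+o_l}=x_{i_0+o_l}\text{ for }1\le l\le t]$$
equals $1$ at $(x,i_0)$ and vanishes elsewhere on $\{x,y\}\times\mathcal N$.

Take $f_l,g_l$ from Lemma 5.1 with $d=o_l-o_{l-1}-1$ and $\eta=s_1^{-4}$. Their support lengths sum to $O(W+t\log s_1)=O(L)$. Define
$$\Theta=\sum_{h\in\mathcal A}\Pi_h\sum_{d_1,\dots,d_t\ge0}\ \prod_{l=1}^tf_l(d_l)\,\frac{1+x_{i_0+o_l}V_{h+d_1+\dots+d_l+l}}2.$$
It has the required degree, coefficient norm and range of hops.

To compute its expectation, sum over the relay $i$ heard at hop $h$ and the $t$ relays heard at the displayed hops. The numbers of survivors in the gaps between these relays are independent binomials, independent also of everything before $i$. Each $f_l$ thus becomes $g_l$, and
$$\mathbb E_z\Theta=p^{t+1}\sum_i\Psi_z(i)\bigl(\mathcal T(z,i)+O(t\eta)\bigr).$$
Since $t\eta|\mathcal N|=o(1)$, equation (8) gives $\mathbb E_x\Theta-\mathbb E_y\Theta=(1+o(1))p^{t+1}=n^{-o(1)}$. $\square$

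## 6 From the sum to a single leg

### 6.1 Covariances that do not vanish

Put $n_+=pn+\sqrt{(C_0+1)nL}$. By Hoeffding's inequality, $H_n\le n_+$ except with probability $n^{-C_0-1}$. Define
$$\gamma_k(x)=\sum_{e\ge1}x_eP_e(k)(k-pe).$$
Given that relay $e\le J$ is heard at hop $k$, the mean of $H_J-pJ$ is $k-pe$. Hence, for $\max\{3k/(2p),L^3\}\le J\le n$,
$$\operatorname{Cov}_x(H_J,V_k)=\gamma_k(x)+\text{a negligible error}.\tag{9}$$

**Lemma 6.1 (Covariance lower bounds).** *There is a constant $C_1$ such that, with probability $1-O(1/n)$, every leg $x$ of a random population satisfies:*

*(C1) $|\gamma_k(x)|\ge n^{-C_1}$ for all $1\le k\le pn/2$;*

*(C2) for some $k_*\le L^{13}$, we have $|\operatorname{Cov}_x(V_{k_*},V_l)|\ge n^{-C_1}$ for all $l\in[p^2n/100,n_+]$.*

*Proof.* We use the following observation. Suppose a sequence of real weights starts with modulus at least $n^{-O(1)}$, ends with negligible modulus, and never drops by more than a constant factor in one step. Keep the first weight, and then repeatedly keep the next one whose modulus is at most a third of the last one kept. The first $t=\lceil(\beta+3)\log_2n\rceil$ kept weights have $2^t$ signed sums, separated by $n^{-O(1)}$. A sum of all the weights with independent uniform signs, plus any constant, therefore has modulus at least $n^{-O(1)}$ except with probability $n^{-\beta-3}$.

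For (C1), take $w_e=P_e(k)(k-pe)$ for $\lceil k/p\rceil+1\le e\le n$. The first modulus is $\Omega(k^{-1/2})$, the last is $e^{-\Omega(n)}$, and $|w_{e+1}/w_e|\ge qe/(e-k+1)\ge q$. The observation applies.

For (C2), put $k_i=i\lceil L^{10}\rceil$ and $e_i=\lceil k_i/p\rceil+1$ for $1\le i\le L^2$. In $\gamma_{k_i}$, the coefficient of $x_{e_i}$ has modulus $\Omega(L^{-6})$, and those of the other $x_{e_{i'}}$ are negligible. Given all remaining bits, one of the two values of $x_{e_i}$ forces $|\gamma_{k_i}|\ge L^{-7}$. Except with negligible probability, this happens for some $i$.

Let $J=\lceil L^{13}\rceil$. By (9), except with negligible probability there is thus a $k_*$ among the $k_i$ such that $V^\circ=V_{k_*}[H_J\ge k_*]$ satisfies $|\operatorname{Cov}_x(V^\circ,H_J)|\ge L^{-8}$. This property depends only on the first $J$ bits. Condition on them. Then
$$\operatorname{Cov}_x(V^\circ,V_l)=\sum_{e>J}x_ew_e,\qquad w_e=\operatorname{Cov}_x\bigl(V^\circ,P_{e-J}(l-H_J)\bigr).$$
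Suppose $\sqrt n\le l-pe\le L\sqrt n$, and put $\delta_e=(l-pe)/(p(e-l))$. For $0\le h\le J$,
$$\frac{P_{e-J}(l-h)}{P_{e-J}(l)}=\prod_{i=1}^h\frac{(l-i)q}{(e-J-l+i)p}=1+h\delta_e+\tilde O(1/n).$$
Since $\delta_e=\Omega(n^{-1/2})$, it follows that
$$w_e=(1+o(1))\,\delta_eP_{e-J}(l)\operatorname{Cov}_x(V^\circ,H_J).$$
Start from the largest $e\le n$ with $l-pe\ge\sqrt n$. There $l-pe=O(\sqrt{nL})$, so Stirling's formula gives $|w_e|\ge n^{-O(1)}$. Decrease $e$ until $l-pe$ reaches $L\sqrt n$. Consecutive ratios are $1+o(1)$, and the last weight is negligible. The observation applies again, and replacing $V^\circ$ by $V_{k_*}$ changes the covariance negligibly. A union bound over legs and hops finishes the proof. $\square$

Let $\mathcal R$ be the set of incoherent populations whose legs satisfy (C1) and (C2).

### 6.2 A probe that hears two legs

Fix an integer $A\in[pn/200,n/2]$. Call a hop *early* if it is at most $pA/4$, and *late* if it lies in $[2pA,n]$.

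**Proposition 6.2 (The probe).** *Let $b$ be a sufficiently large integer constant, let $M=O(\log\log n)$, and let $n$ be large in terms of $b$. Suppose the cumulants of $X,Y\in\mathcal R$ agree within $n^{-2b}$ through order $2b+1+M$. For every $x\in X$ there are a leg $y\in Y$ and a polynomial $\phi$ in the $V_k$ such that:*

*(a) for $0\le j\le M$ and all early or late hops $k_1,\dots,k_j$, repetitions allowed,*
$$|\kappa_x(\phi,V_{k_1},\dots,V_{k_j})-\kappa_y(\phi,V_{k_1},\dots,V_{k_j})|\le n^{-b/50};$$

*(b) $|\operatorname{Cov}_x(\phi,V_k)|\ge n^{-C_1-\beta-1}$ for every early hop $k$.*

*Proof.* Put $s=n^{1/3}$, $D=\lceil s^{5/3}\rceil$, $\xi=L^2/s$ and $s_0=n^{0.32}$. Let $a$ range over the integers with $|a|\le D$, and write
$$u=H_A-pA-a.$$
In typical rounds $|H_A-pA|\le L^2\sqrt n=o(D)$.

Let $\lambda_1(a)$ be the $K_s$-filter of $x$ on $I=(A,A+D]$. We will twice choose a second $K_s$-filter $\lambda_2(a)$ and a real number $u_0$ with $|u_0|\le L^2s$. Each time, $\lambda_0(a)$ denotes the $G_{s_0}$-filter of $x$ on the window starting at $A+1$, evaluated at $a+u_0$. Set
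$$\Lambda_a=\lambda_0(a)\lambda_1(a)^b\lambda_2(a)^b.$$
All these filters read hops in $pA+O(D)$. Always $|\lambda_0|=O(s_0)$. By Lemma 4.3 with reference relay $A$, both $\lambda_1$ and $\lambda_2$ will be $\tilde O(1)$ in typical rounds on every leg of $X$ or $Y$. Consequently, if one of them is $O(n^{-1/39})$ on a set of shifts, then over that set
$$\sum_a(1+|a|)|\Lambda_a|\le n^{2-b/39}.\tag{10}$$

*Step 1: the product is visible in the cumulants.* We claim that, for hops as in (a),
$$\Bigl|\sum_{z\in X}\kappa_z(\Lambda_a,V_{k_1},\dots,V_{k_j})-\sum_{z\in Y}\kappa_z(\Lambda_a,V_{k_1},\dots,V_{k_j})\Bigr|\le n^{-b}.\tag{11}$$
First enter the $2b+1$ linear factors of $\Lambda_a$ as separate arguments of $\kappa$. By (2) and multilinearity, the difference is then at most $O(s)^{2b+1}n^{-2b}\le n^{-b}/2$.

Expand this larger cumulant by (1). The partitions that keep all the filters together give exactly the cumulant in (11). Every other partition has a block that contains a copy of $\lambda_1$ or $\lambda_2$ but does not contain $\lambda_0$. It suffices to show that the moment of such a block is negligible.

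Let $h_1,h_2$ count the survivors in the two buffers $(A/2,3A/4]$ and $(5A/4,3A/2]$. Except with probability $e^{-\Omega(n)}$, early hops come from relays before the buffers, filters read relays between them, and late hops come from relays after them. Condition on all relays outside the buffers. Off the exceptional event, the product in the block equals
$$\Phi(h_1)\,\Xi(h_1+h_2).$$
Here $\Phi(h)$ is obtained by applying the filters to the survivors between the buffers alone, placed as if $h_1=h$. The function $\Xi$ is the product of the early and late signs, defined in the same way and set to $1$ where undefined.

As a function of $h$, each filter is a combination of translates of $K_s$. By (5), up to a negligible error, $\Phi$ is a superposition of exponentials $e^{\mathrm i\theta h}$ with $\theta\in[\xi/2,3b\xi]$ and total weight $n^{O(b)}$. On $[0,n]$, the function $\Xi$ is a superposition of exponentials $e^{\mathrm i\theta'h}$ with total weight at most $n+1$. One of $\theta+\theta'$ and $\theta'$ has distance at least $\xi/4$ from $2\pi\mathbb Z$. Since $h_1,h_2$ are independent binomials with $\Omega(n)$ trials,
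$$\bigl|\mathbb E\,e^{\mathrm i(\theta+\theta')h_1+\mathrm i\theta'h_2}\bigr|\le e^{-\Omega(n\xi^2)}\le e^{-\Omega(n^{1/3})}.$$
This proves (11).

*Step 2: the response of $x$.* Suppose that, in typical rounds on $x$,
$$\lambda_1(a)\lambda_2(a)=Q(u)+\tilde O(n^{-1/39}).$$
Assume that $Q$ is supported on $|u|\le L^2s$ and is $\tilde O(1/s)$-Lipschitz. Assume also that its maximum modulus is $\tau\ge n^{-1/1000}$, and choose $u_0$ to attain it.

For $|u|\le L^2s$, Lemma 4.3 applies at scale $s_0$, because $L^2s=o(s_0^{5/3})$. It gives
$$\lambda_0(a)=G_{s_0}(u-u_0)+O(s_0^{-1/13}).$$
On the support of this Gaussian, $\lambda_1\lambda_2=Q(u_0)+\tilde O(n^{-1/75})=(1+o(1))Q(u_0)$. Everywhere, $|\lambda_1\lambda_2|\le(1+o(1))\tau$. Finally, $L^2s\cdot s_0^{-1/13}=o(s_0)$. Thus in typical rounds
$$\sum_{a:\,|u|\le L^2s}\Lambda_a=(\sqrt\pi+o(1))\,s_0\,Q(u_0)^b.\tag{12}$$
For the remaining shifts, $\lambda_1=O(n^{-1/39})$, so (10) applies.

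*Step 3: finding $y$.* First take $\lambda_2=\lambda_1$. Then $Q=K_s^2$, $u_0=0$ and $\tau=1$. By (12), the sum $\Sigma=\sum_a\Lambda_a$ has $|\mathbb E_x\Sigma|\ge s_0$. On the other legs of $X$, Lemma 4.3 gives $\lambda_1=O(n^{-1/39})$, so (10) applies.

Equation (11) with $j=0$ now yields a leg $y\in Y$ with $|\mathbb E_y\Sigma|\ge2/r$. Since $\sum_a|\lambda_0(a)|\le n$, some typical round on $y$ has $|\lambda_1(a)|^{2b}\ge n^{-\beta-1}$ for some $a$. Apply Lemma 4.3(b) and then (c). For some real $v$ with $|v|\le2D$, and $I'=I-\lfloor v/p\rfloor$, we obtain
$$|\Gamma_{y,x,I'}(-v)|\ge\tfrac12n^{-(\beta+1)/(2b)}\ge n^{-1/1000}.\tag{13}$$

*Step 4: the final probe.* Now let $\lambda_2(a)$ be the $K_s$-filter of $y$ on $I'$, evaluated at $a+v$. Step 2 applies with
$$Q(u)=K_s(u)\,\Gamma_{y,x,I'}(u-v),$$
and (13) bounds $|Q(0)|$ from below. In particular $s_0\tau^b\ge n^{-\beta}$. Define
$$\phi=\sum_aa\,\Lambda_a.$$
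The factor $\lambda_1$ is $O(n^{-1/39})$ on every leg of $X$ other than $x$. The factor $\lambda_2$ is $O(n^{-1/39})$ on every leg of $Y$ other than $y$. By (10) and (1), all these other legs together contribute at most $n^{\beta+3-b/39}$ to a cumulant containing $\phi$. Multiplying (11) by $a$ and summing proves (a) for large $b$.

For (b), put $J=\lfloor A/2\rfloor$ and substitute $a=H_J+a'$. In typical rounds, both $u$ and $\Lambda_a$ are functions of $a'$ and of the survival indicators beyond $J$. Hence, in typical rounds on $x$,
$$\phi=H_J\Sigma_1+\Sigma_2+O(n^{2-b/39}),$$
where $\Sigma_1,\Sigma_2$ depend only on the relays beyond $J$, and $\Sigma_1$ is the sum in (12). Thus $|\mathbb E_x\Sigma_1|\ge n^{-\beta}$. An early $V_k$ is determined by the first $J$ relays in typical rounds. Independence and (9) give
$$\operatorname{Cov}_x(\phi,V_k)=\gamma_k(x)\,\mathbb E_x\Sigma_1+O(n^{2-b/39}).$$
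Condition (C1) proves (b) for large $b$. $\square$

### 6.3 Cancelling the probe

Fix legs $x,y$ and a set $S$ of at most $m$ hops. For a function $F$ of the trace, define
$$Z_F=\mathbb E_x\Bigl(F\prod_{k\in S}(1+t_kV_k)\Bigr),\qquad Z'_F=\mathbb E_y\Bigl(F\prod_{k\in S}(1+t_kV_k)\Bigr).$$
Write $Z,Z'$ for the case $F=1$, and put $E_F=Z_FZ'-Z'_FZ$. Let $\|\cdot\|$ be the maximum modulus on the closed unit polydisc.

**Lemma 6.3 (Cancellation).**

*(a) If $\kappa_x(F,V_{k_1},\dots,V_{k_j})$ and $\kappa_y(F,V_{k_1},\dots,V_{k_j})$ agree within $\zeta$ for all $0\le j\le2m$ and all $k_i\in S$, then $\|E_F\|\le e^{O(m)}\zeta$.*

*(b) For $k\in S$, we have $|\operatorname{Cov}_x(F,V_k)|\cdot\|E_{V_k}\|\le6\cdot16^m\|E_F\|$.*

*(c) If $\|E_{V_k}\|\le\zeta\le1$ for every $k\in S$, then every $S'\subseteq S$ satisfies $|\mathbb E_xV_{S'}-\mathbb E_yV_{S'}|=O((4m)^m\zeta)$.*

*Proof.* For (a), use $e^{\sigma V}=\cosh\sigma\,(1+V\tanh\sigma)$. It gives the power series identity
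$$\frac{Z_F}Z=\sum_{j\ge0}\frac1{j!}\sum_{k_1,\dots,k_j\in S}\kappa_x(F,V_{k_1},\dots,V_{k_j})\prod_{i=1}^j\operatorname{artanh}t_{k_i}.$$
The coefficients of degree at most $2m$ in $Z_F/Z-Z'_F/Z'$ therefore have total modulus at most $e^{O(m)}\zeta$. Multiplying this series by $ZZ'$ gives $E_F$, a polynomial of degree at most $2m$. The coefficients of $ZZ'$ have total modulus at most $4^m$, which proves (a).

For (b), expand in the single variable $t=t_k$:
$$Z=A_0+A_1t,\quad Z'=A'_0+A'_1t,\quad Z_F=B_0+B_1t,\quad E_F=e_0+e_1t+e_2t^2.$$
Put $\Delta_k=A_1A'_0-A_0A'_1$. Since $V_k^2=1$, we have $Z_{V_k}=A_1+A_0t$, and so
$$E_{V_k}=(1-t^2)\Delta_k.$$
Evaluate $E_F$ at the root $t=-A_0/A_1$ of $Z$ and clear denominators. This gives the polynomial identity
$$(B_0A_1-B_1A_0)\,\Delta_k=e_0A_1^2-e_1A_0A_1+e_2A_0^2.\tag{14}$$
The right side has norm at most $3\cdot4^m\|E_F\|$. The first factor on the left has constant term $-\operatorname{Cov}_x(F,V_k)$.

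Recall that the Mahler measure $\mathcal M(f)$ of a one-variable polynomial is the geometric mean of $|f|$ on the unit circle. It is multiplicative and satisfies [21]
$$|f(0)|\le\mathcal M(f)\le\max_{|z|=1}|f(z)|\le2^{\deg f}\mathcal M(f).$$
Restrict (14) to the complex line through the origin and any point of the polydisc. Since $\deg\Delta_k\le2m$, we obtain $|\operatorname{Cov}_x(F,V_k)|\,\|\Delta_k\|\le3\cdot16^m\|E_F\|$. This proves (b).

For (c), note that $Z'\partial_kZ-Z\partial_kZ'=\Delta_k$ and $\|\Delta_k\|\le\|E_{V_k}\|$. On the polydisc of radius $1/(4m)$, both $Z$ and $Z'$ are within $1/2$ of $1$. Integrating $\partial_k\log(Z/Z')=\Delta_k/(ZZ')$ from the origin gives $Z-Z'=O(\zeta)$ there. The moments are the coefficients of $Z$ and $Z'$, so Cauchy's estimate proves (c). $\square$

Part (b) divides by the covariance only once, whatever the order $m$. This keeps the total loss polynomial, which is what the threshold in Corollary 2.3 requires.

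### 6.4 Recovery up to permutation

*Proof of Theorem 2.4.* By Lemmas 4.2 and 6.1, the set $\mathcal R$ has probability $1-O(1/n)$. Let $m=O(\log\log n)$ exceed the size bound in Proposition 5.2. Choose a constant $b>50(C_0+2C_1+\beta+3)$ large enough for Proposition 6.2. Suppose the cumulants of $X,Y\in\mathcal R$ agree within $n^{-2b}$ through order $2b+1+2m$. We show that every $x\in X$ is a leg of $Y$.

*Moments away from a probe.* Given $A$, take $y$ and $\phi$ from Proposition 6.2 with $M=2m$. We claim that every set $S$ of fewer than $m$ hops, each at most $pA/4$ or at least $2pA$, satisfies
$$|\mathbb E_xV_S-\mathbb E_yV_S|<n^{-C_0}.\tag{15}$$
All hops beyond $n_+$ carry the sign $-1$, except with probability $n^{-C_0-1}$. We may therefore remove them from $S$, changing the difference in (15) by at most $4n^{-C_0-1}$.

Apply Lemma 6.3 to the remaining hops together with the early hop $k_*$ of (C2). Part (a) gives $\|E_\phi\|\le n^{-b/50+o(1)}$. Part (b), with $F=\phi$, gives
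$$\|E_{V_k}\|\le n^{-b/50+C_1+\beta+1+o(1)}$$
for every early hop $k$ in the set, including $k_*$. Apply part (b) again with $F=V_{k_*}$. By (C2), it bounds $\|E_{V_l}\|$ for the late hops $l$, with a further loss of $n^{C_1+o(1)}$. Part (c) now proves (15).

*Two probes cover the leg.* Use $A_1=\lfloor n/2\rfloor$ and $A_2=\lceil pn/200\rceil$, obtaining legs $y_1,y_2\in Y$. If $y_i$ first differed from $x$ at a relay $j\le pA_i/8$, Proposition 5.2 would give a distinguishing set of early hops, contradicting (15). So $y_i$ agrees with $x$ on its first $pA_i/8$ relays. By (I1), $y_1$ and $y_2$ are the same leg $y$.

If $y\ne x$, their first discrepancy satisfies $j>pA_1/8\ge pn/17$. Proposition 5.2 then gives a distinguishing set with
$$\min S\ge p^2n/51\ge2pA_2.$$
This contradicts (15) for the second probe. Hence $y=x$.

Each population has $r$ distinct legs, so their multisets of legs are equal. $\square$

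## 7 Open problems

**Problem 7.1 (The exponent).** For $r=n$ uniform legs, let $N^*$ be the least number of rounds giving recovery with probability $2/3$. Does $\log N^*/(\log n\log\log n)$ converge? If so, does its limit depend on $p$?

**Problem 7.2 (Running time).** Can the bound of Theorem 2.2(a) be attained by an algorithm whose running time is polynomial in $n$ and the number of rounds?

**Problem 7.3 (Few legs).** Our bounds leave a polynomial gap when $r$ is small. Do two uniform legs admit recovery from $n^{o(1)}$ rounds at fixed $p$, as a single leg does?
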